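# Class Weights and Tree Depth: Worst-Case Peak Dynamics of CART in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Class weighting can let a shallow CART tree find a narrow peak that the unweighted tree misses. We determine how deep a Gini tree must grow, in the worst case, to match the PR AUC of a rule that isolates the peak directly. Let $p$ be the prevalence of the rare class. With one feature, the depth has order $\log^2(1/p)/\log\log(1/p)$ without weights and $\log(1/p)$ with balanced weights. With two features it is already polynomial in $1/p$ for every weight, and either strategy can succeed within three levels while the other needs $p^{-1/9}$. With $d\ge2$ features and weighted class odds $u$, the depth is $(1/u+u/p)^{1-\Theta(1/d)}$. Hence, in high dimension, balancing is as slow as not weighting, and the minimax weight is the square root of the imbalance ratio. The upper bounds assume nothing about the distribution.

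## 1 INTRODUCTION

Tree ensembles are a standard tool for tabular data, and their trees are often grown to a prescribed depth with the Gini criterion of CART (Breiman et al., 1984). When one class is rare, it is common to give it a larger weight and to evaluate the result by the area under the precision–recall curve (PR AUC).

Sakho, Malherbe and Scornet (2026) ask when such weights are useful. They observe that weighting cannot change the limiting ranking of a consistent method. For an increasing univariate regression function, they prove that weighted and unweighted trees have their operating points on one PR curve. They then add a narrow peak to a background and find numerically that a weighted tree of depth four detects it while the unweighted tree does not.

We ask how many levels a tree needs to find such a peak when the background is arbitrary. Our contributions are as follows.

- **One feature.** We find the depth up to constant factors for every weight. Balanced weights are optimal, and unweighted CART is not (Theorem 5.1).
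- **Two features.** The depth becomes polynomial in $1/p$. Weighting can reduce it to a constant, and can also raise it from a constant to a polynomial (Theorem 6.1).
- **Any number of features.** Matching upper and lower bounds show that the exponent approaches its limit at rate $1/d$. They identify the square root of the imbalance ratio as the minimax weight in high dimension (Theorems 6.2 and 6.3).

| Worst-case depth | No weights | Square-root weights | Balanced weights |
|---|---|---|---|
| $d=1$ | $\frac{\log^2(1/p)}{\log\log(1/p)}$ | $\frac{\log^2(1/p)}{\log\log(1/p)}$ | $\log(1/p)$ |
| fixed $d\ge2$ | $p^{-1+\Theta(1/d)}$ | $p^{-1/2+\Theta(1/d)}$ | $p^{-1+\Theta(1/d)}$ |
| unrestricted $d$ | $p^{-1}$ | $p^{-1/2}$ | $p^{-1}$ |

## 2 RELATED WORK

Drummond and Holte (2000) examine how splitting criteria respond to class costs. Zimmermann (2019) shows that a class weight amounts to a change of impurity function and describes how it biases a single split. These works do not bound the depth of the resulting tree.

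Kearns and Mansour (1999) analyze greedy trees under a weak learning assumption. We borrow two of their ideas: summing impurity decreases, and using the geometric mean of the class masses as a potential. Klusowski and Tian (2024) prove that the excess squared risk of depth-$k$ CART over an additive function of total variation $V$ is at most $V^2/(k+3)$. This is the closest distribution-free guarantee we know. A constant predictor already has risk below $p$, so for a peak of height one it becomes informative only at depth of order $1/p$. We improve on this depth in every fixed dimension, and exponentially in dimension one. Faster rates are known under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023), which we do not assume.

The lower bounds of Blanc, Lange and Tan (2020) and Tan, Klusowski and Balasubramanian (2024) use a growing number of features. Ours need only two. They involve repeated cuts near the boundary of a cell, as in end-cut preference (Ishwaran, 2015; Cattaneo, Klusowski and Tian, 2022), but occur without sampling noise. Square-root rebalancing has been used as a heuristic, for example by Mahajan et al. (2018).

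## 3 WEIGHTING STRATEGIES

### 3.1 Framework and Strategies

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$, let $p=\mathbb P(Y=1)$, and let $P_y$ be the law of $X$ given $Y=y$. As in Sakho et al. (2026), we work with infinite samples, and weighting replaces $p$ by some $p^\star\in[p,1)$ while keeping $P_0$ and $P_1$. We describe it by the odds

$$u=\frac{p^\star}{1-p^\star}.$$

The *unweighted*, *square-root* and *balanced* strategies are $u=p/(1-p)$, $u=\sqrt p$ and $u=1$. The second gives each positive about $p^{-1/2}$ times the weight of a negative.

The weighted mass, prevalence and odds of a cell $A$ are

$$W(A)=P_0(A)+uP_1(A),\qquad q(A)=\frac{uP_1(A)}{W(A)},\qquad o(A)=\frac{uP_1(A)}{P_0(A)}.$$

Its Gini impurity is $\Phi_u(A)=\phi(uP_1(A),P_0(A))$, where $\phi(x,y)=xy/(x+y)$. A *half-space* means $\{x_j<s\}$, $\{x_j\le s\}$, or the complement of either. The tree splits each impure node by a half-space that maximizes the decrease in $\Phi_u$, with ties broken arbitrarily. We write $\Pi_k$ for its partition at depth $k$.

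### 3.2 The Depth Needed to Find a Peak

For a finite partition $\Pi$, the smallest false positive rate at recall $r$ is

$$F_\Pi(r)=\min\Big\{\sum_{A\in\Pi}z_AP_0(A):\ \sum_{A\in\Pi}z_AP_1(A)\ge r,\ 0\le z_A\le1\Big\}.$$

It is attained by thresholding the scores $q(A)$ and randomizing at the threshold. With this interpolation (Davis and Goadrich, 2006), the PR AUC under the original distribution is

$$\mathrm{PR}(\Pi)=\int_0^1\frac{pr}{pr+(1-p)F_\Pi(r)}\,dr.$$

It cannot decrease when $\Pi$ is refined.

**Definition 3.1.** Fix an integer $V\ge2$ and $\varepsilon\in(0,1/4]$. A *reference tree* is any tree with at most $V$ splits, all on one feature. Let $D_d(p,u)$ be the smallest $k$ such that

$$\mathrm{PR}(\Pi_k)\ge\mathrm{PR}(\Pi)-\varepsilon$$

for every distribution on $\mathbb R^d\times\{0,1\}$ with prevalence $p$, every way of breaking ties, and every reference tree $\Pi$.

Two splits isolate a peak along one feature, and larger $V$ allows several peaks. For $d=1$, every tree with $V$ splits is a reference tree. For $d\ge2$ some restriction is necessary, since on a two-by-two checkerboard every split has zero gain under every weight.

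Throughout, $p$ is below a small absolute constant. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $V$ and $\varepsilon$. A subscript $d$ allows dependence on $d$ as well. We set

$$K=\frac1u+\frac up\ \ge\ \frac2{\sqrt p},\qquad \ell=2+\max\{0,\log(1/u)\}.$$

The weighted odds are $u$ at the root and about $u/p$ in a cell of precision $1/2$. Thus $K$ measures the largest imbalance, in either direction, that the tree meets on its way to the peak.

## 4 SPLITTING PROCEDURE

For a split of $A$ into $B$ and $A\setminus B$, write

$$a=P_1(B\mid A),\qquad b=P_0(B\mid A),\qquad m=q(A)a+(1-q(A))b.$$

Let $\kappa(A)$ be the supremum of $|a-b|$ over all splits of $A$.

**Lemma 4.1.** *The gain of the split is $W(A)q(A)^2(1-q(A))^2\,\Gamma$, where*

$$\Gamma=\frac{(a-b)^2}{m(1-m)}.$$

*The function $\Gamma$ is convex in $(a,b)$, and the selected split has $\Gamma\ge4\kappa(A)^2$.*

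When $q(A)$ is small, a thin slice has $\Gamma\approx a^2/m$. It can therefore beat the split that approaches the peak while holding very few positives. The depth depends on how long the tree can keep removing such slices. The next lemma, a form of the optimality condition of Lloyd (1982), restricts consecutive slices.

**Lemma 4.2.** *Suppose the tree splits $A$ into $B$ and $A'$, with $a\ne b$. Let $E\subset A'$ have positive weighted mass, and suppose $B\cup E$ is the intersection of $A$ with a half-space. Then*

$$|q(E)-q(A')|\le|q(E)-q(B)|.$$

*In particular, if $o(A)\le2$ and $a\ge4b$, then $q(E)\le\frac78q(B)$.*

Appendix A proves both lemmas. Exchanging the classes and replacing $u$ by $1/u$ leaves the tree unchanged, so Lemma 4.2 also has a mirror version for $1-q$.

## 5 UNIVARIATE APPROACH

**Theorem 5.1.** *For every $u\ge p/(1-p)$,*

$$D_1(p,u)\asymp\log K+\frac{\ell^2}{\log\ell}.$$

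*The lower bound holds even for $X$ uniform on $[0,1]$.*

The upper bound is proved in Appendix B and the lower bound in Appendix D. In the univariate setting of Sakho et al. (2026), balancing thus saves a factor of order $\log(1/p)/\log\log(1/p)$ in the worst case, and no weight saves more.

The two terms come from different behavior. While negatives dominate, the tree can spend about $\ell$ levels on a steep flank of the background. One large cut of negatives can then expose a new flank, and this can happen about $\ell/\log\ell$ times. Once positives dominate, restarting such a sequence costs a fixed share of the positives, so it happens only a bounded number of times.

## 6 SEVERAL FEATURES: GENERALIZATION

### 6.1 Two Features

**Theorem 6.1.** *For every small $p$, there are two distributions on $\mathbb R^2\times\{0,1\}$ with prevalence $p$ such that:*

1. *On the first, the balanced tree of depth $2$ has PR AUC at least $0.95$. Every unweighted tree of depth at most $cp^{-1/9}$ has PR AUC at most $0.05$.*
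2. *On the second, the unweighted tree of depth $3$ has PR AUC at least $0.95$. Every balanced tree of depth at most $cp^{-1/9}$ has PR AUC at most $0.05$.*

Appendix D gives the constructions. On a line, Lemma 4.2 forces successive slices to lose purity geometrically. In the plane, mass in a corner of the cell can make a slice look impure until a cut on the other feature removes that corner. We nest this effect recursively around the four sides of a square.

### 6.2 The Exponent in Dimension $d$

**Theorem 6.2.** *For every $d\ge2$ and $u\ge p/(1-p)$,*

$$c_d\,K^{\max\left\{\frac19,\ 1-\frac{12}{d+4}\right\}}\ \le\ D_d(p,u)\ \le\ C_d\,K^{1-\frac1{800d}}.$$

**Theorem 6.3.** *For every $d\ge1$ and $u\ge p/(1-p)$,*

$$c\min\{K,d^2\}\le D_d(p,u)\le CK.$$

*In particular, $\sup_dD_d(p,u)\asymp1/u+u/p$.*

Appendices C and D prove the upper and lower bounds. Balancing removes the imbalance at the root but creates the opposite imbalance near the peak. The weight $u=\sqrt p$ equalizes the two and needs depth $O(p^{-1/2})$ in every dimension. It is minimax when $d$ is unrestricted. By Theorem 6.2, it already beats both usual strategies by a power of $1/p$ for every fixed $d\ge21$.

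The slow behavior of the unweighted tree in fixed dimension requires dependent features.

**Proposition 6.4.** *If $X$ has independent coordinates, the unweighted tree meets the requirement of Definition 3.1 at depth $Cd\log^2(1/p)$.*

This is also proved in Appendix C.

## 7 CONCLUSION

The best class weight for a tree of limited depth depends on the dimension. Balanced weights are minimax on the line, where weights change the worst-case depth only by logarithmic factors. From two features on, their effect can be polynomial in the imbalance ratio, and in high dimension the minimax choice is the square-root weight.

These results concern the worst case over distributions. We do not determine the exact exponent for a given $d\ge2$, or whether the square-root weight is optimal when $d$ is small.

# Supplementary Materials

## A Technical Lemmas

**Proof of Lemma 4.1.** Write $q=q(A)$. The children have weighted prevalences $qa/m$ and $q(1-a)/(1-m)$, whose difference is $q(1-q)(a-b)/(m(1-m))$. The gain is $W(A)m(1-m)$ times the square of this difference. Convexity follows from $\Gamma=(a-b)^2/m+(a-b)^2/(1-m)$, since each term is quadratic over affine. Finally, $m(1-m)\le1/4$. ∎

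**Proof of Lemma 4.2.** The impurity $\Phi_u(A)$ is the weighted squared error of the best constant prediction on $A$, namely $q(A)$. If $q(E)$ were closer to $q(B)$ than to $q(A')$, moving $E$ to $B$ would strictly lower the error even before refitting the constants. This contradicts optimality.

If $o=o(A)\le2$ and $a\ge4b$, then $o(B)\ge4o$, so

$$\frac{q(A')}{q(B)}\le\frac{q(A)}{q(B)}\le\frac{o+1/4}{o+1}\le\frac34.$$

Hence $q(E)\le(q(B)+q(A'))/2\le\frac78q(B)$. ∎

Fix $\xi\in(0,1)$ with $\xi+\xi\log(1/\xi)\le\varepsilon$. Put $\delta=\xi/(2V+2)$ and $\bar\lambda=1/(\xi p)$. Call a node $A$ *settled* if

$$P_1(A)\le\delta P_0(A),\qquad\text{or}\qquad\bar\lambda P_0(A)\le\delta P_1(A),\qquad\text{or}\qquad\kappa(A)\le\delta.$$

An unsettled node and its selected split satisfy

$$\Gamma\ge4\delta^2,\qquad \delta u\le o(A)\le u\bar\lambda/\delta,\qquad \min\{q(A),1-q(A)\}\ge\frac1{CK}.\tag{1}$$

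**Lemma A.1.** *Suppose the depth-$k$ tree can be pruned so that one of the following holds:*

1. *The sum of $\min\{P_1(A),\bar\lambda P_0(A)\}$ over its unsettled leaves is at most $\delta$.*
2. *$d=1$, and each unsettled leaf has $P_1(A)\le\delta$.*

*Then $\mathrm{PR}(\Pi_k)\ge\mathrm{PR}(\Pi)-\varepsilon$ for every reference tree $\Pi$.*

**Proof.** Let $G_\Pi(\lambda)=\sum_{A\in\Pi}(P_1(A)-\lambda P_0(A))_+$. This quantity cannot decrease under refinement. It equals $P_1(S)-\lambda P_0(S)$ for some union $S$ of leaves of $\Pi$.

The indicator of $S$ is a constant plus a signed sum of at most $V$ half-space indicators. Hence $|P_1(S\mid A)-P_0(S\mid A)|\le V\kappa(A)$ in every impure cell $A$. For $x,y\ge0$ and $a,b\in[0,1]$, we have

$$ax-by-(x-y)_+\le|a-b|\min\{x,y\}.$$

Apply this in each leaf $A$ of the pruned tree, with $x=P_1(A)$, $y=\lambda P_0(A)$, $a=P_1(S\mid A)$, $b=P_0(S\mid A)$ and $\lambda\le\bar\lambda$. Settled leaves contribute at most $(V+2)\delta$ in total. Unsettled leaves contribute at most $V\delta$, because in case 2 the indicator of $S$ is constant on all but $V$ of them. Therefore $G_{\Pi_k}(\lambda)\ge G_\Pi(\lambda)-\xi$ for $\lambda\le\bar\lambda$.

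Linear programming duality gives $F_\Pi(r)=\sup_{\lambda>0}(r-G_\Pi(\lambda))_+/\lambda$. It follows that $F_{\Pi_k}(r-\xi)\le F_\Pi(r)+\xi p$ for $r>\xi$. So the precision of $\Pi_k$ at recall $r-\xi$ is at least $1-\xi/r$ times that of $\Pi$ at recall $r$. Integrating loses at most $\xi+\xi\log(1/\xi)$. ∎

**Lemma A.2.** *If a cell $A\in\Pi$ has $P_1(A)\ge1-\eta$ and $P_0(A)\ge f$, then $\mathrm{PR}(\Pi)\le2\eta+4p/f$.*

**Proof.** Recall $r\ge2\eta$ requires $z_A\ge r-\eta\ge r/2$. Then $F_\Pi(r)\ge rf/2$, and the precision is at most $4p/f$. ∎

## B Upper Bound for One Feature

Consider a branch $A_0\supset\dots\supset A_n$ of unsettled nodes with $P_1(A_n)\ge\delta$. We show that $n\le C(\log K+\ell^2/\log\ell)$. Pruning each branch at its first settled node and applying Lemma A.1(2) then gives the upper bound of Theorem 5.1.

Let $B_t=A_t\setminus A_{t+1}$, with fractions $a_t,b_t,m_t$ in $A_t$ and criterion $\Gamma_t$. Put $\eta=\delta^2/30$. Since $\prod_t(1-a_t)\ge\delta$, we have $\sum_ta_t\le\log(1/\delta)$. After discarding at most $C$ steps, the others therefore form at most $C$ consecutive blocks, each with $\sum a_t\le\eta$.

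Fix a block. Within it, $P_0(A_t)$ decreases and $P_1(A_t)$ loses at most a fraction $\eta$. So the block has an early part where $o(A_t)\le1$, followed by a late part where $o(A_t)\ge1/2$.

**Late part.** Here $m_t\ge a_t/3$ and $1-m_t\ge1/4$. If $b_t\le4a_t$, then $\Gamma_t\le108a_t<4\delta^2$, contradicting (1). Thus $b_t>4a_t$. By the mirror version of Lemma 4.2, $1-q(B_t)$ is multiplied by at most $7/8$ between successive pieces removed on the same side. Also $1-q(B_t)\ge1-q(A_t)\ge1/(CK)$. The late part has at most $C\log K$ steps.

**Early part, small steps.** Call a step *small* if $b_t\le\eta$, and *large* otherwise. A small step with $a_t\le4b_t$ would have $\Gamma_t\le36b_t<4\delta^2$, so $a_t>4b_t$. Lemma 4.2 applies, and $q(B_t)\ge q(A_t)\ge\delta u/2$. Hence at most $C\ell$ small steps can occur consecutively.

**Early part, large steps.** Group these into $j$ consecutive triples, with at most two left over. Each triple has two steps $t<t'$ on the same side. Let $E$ be the union of the pieces removed on that side during $(t,t']$.

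Since $b_t>a_t$, Lemma 4.2 gives $q(E)\ge q(A_{t+1})/2\ge q(A_t)/2$. Thus $o(E)\ge o(A_t)/4$. As $E$ contains $B_{t'}$,

$$\eta\,\frac{P_0(A_{t'})}{P_0(A_t)}\le P_0(E\mid A_t)\le4P_1(E\mid A_t)\le4\sum_{t<s\le t'}a_s.$$

Multiply over the triples and use the arithmetic–geometric mean inequality. This shows that $P_0$ is multiplied by at most $(4/j)^j$ over the early part. The odds stay in $[\delta u,1]$, so this factor is at least $\delta u/2$. Hence $j\le C\ell/\log\ell$, and the early part has at most $C\ell^2/\log\ell$ steps. ∎

## C Upper Bounds for Several Features

### C.1 The dimension-free bound

Write $\Lambda=P_1(A)/P_0(A)$. For $v\le u$, let $\Delta_v(A)$ be the decrease in $\Phi_v$ caused by the split selected under weight $u$. Replacing $u$ by $v$ multiplies each of $m$ and $1-m$ by at most $(1+u\Lambda)/(1+v\Lambda)$. Since $\Gamma=(a-b)^2(1/m+1/(1-m))$, Lemma 4.1 and (1) give, at an unsettled node,

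$$\frac{\Delta_v(A)}v\ge4\delta^2P_1(A)\frac{v\Lambda}{(1+v\Lambda)^2(1+u\Lambda)}.$$

If $u\Lambda\le1$, take $v=u$. The right side is then at least $\delta^3uP_1(A)/2$. If $u\Lambda>1$, take $v=\delta/\bar\lambda\le1/\Lambda<u$. It is then at least $\delta^3P_1(A)/(2u\bar\lambda)$.

For each $v$, the sum of $\Delta_v/v$ over the whole tree is at most $\Phi_v(\mathbb R^d)/v\le1$. Therefore

$$\sum_{A\text{ unsettled}}P_1(A)\le\frac2{\delta^3}\Big(\frac1u+u\bar\lambda\Big)\le CK.$$

So at some depth $k\le CK/\delta$, the unsettled nodes have total $P_1$-mass at most $\delta$. Lemma A.1(1) gives the upper bound of Theorem 6.3. ∎

### C.2 Reduction to runs of thin slices

Fix $0<\eta\le\delta^2/6$ and put $\zeta=3\eta/(2\delta^2)\le1/4$. From an unsettled node $A=A_0$, let $A_{t+1}$ be the child of $A_t$ with larger weighted mass, and let $B_t$ be the other child. The *run length* of $A$ is the largest $n$ such that $A_0,\dots,A_{n-1}$ are unsettled and $P_y(A_n\mid A)\ge1-\eta$ for both classes.

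In studying a run we use only the first and last bounds of (1), which are symmetric in the classes. We may therefore assume $o(A)\le1$. Then $o(A_t)\le2$ and $b_t/3\le m_t\le1/2$ for $t\le n$. At each such $A_t$ that is unsettled,

$$4\delta^2\le\Gamma_t\le\frac{2(a_t-b_t)^2}{m_t},\qquad\text{so}\qquad b_t\le\frac{3(a_t-b_t)^2}{2\delta^2}.\tag{2}$$

For $t<n$ we have $a_t,b_t\le\eta$. Hence $b_t\le\zeta\max\{a_t,b_t\}$, which gives

$$b_t\le\zeta a_t.\tag{3}$$

**Lemma C.1.** *If every run length is at most $N$, the requirement of Definition 3.1 holds at depth $C\eta^{-2}(N+1)\log(1/p)$.*

**Proof.** Let $\beta(A)=\sqrt{P_0(A)P_1(A)}$. Dividing a cell into two sets with fractions $(a,b)$ multiplies its total $\beta$ by

$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}.$$

We claim that every unsettled $A$ can be partitioned into nodes at most $N+1$ levels below it, whose unsettled members have total $\beta$ at most $(1-\eta^2/64)\beta(A)$. Let $n$ be its run length and $x=P_1(A\setminus A_n\mid A)$. By (3), $P_0(A\setminus A_n\mid A)\le x/2$.

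If $A_n$ is settled, the other pieces have total $\beta$ at most $\eta\beta(A)$. If $x\ge\eta/2$, the two class fractions of $A\setminus A_n$ differ by at least $\eta/4$. The claim holds in both cases.

Otherwise, maximality of $n$ gives $\max\{a_n,b_n\}>\eta/2$. Then $|a_n-b_n|\ge\eta/4$: this is immediate if $b_n\le\eta/4$, and follows from (2) if not. Since $\beta(A_n)\ge\beta(A)/2$, splitting $A_n$ proves the claim.

Apply the claim for $J$ rounds, leaving settled nodes alone. The unsettled leaves then satisfy

$$\sum\min\{P_1(A),\bar\lambda P_0(A)\}\le\sqrt{\bar\lambda}\sum\beta(A)\le\sqrt{\bar\lambda}\,e^{-J\eta^2/64}.$$

Take $J=\lceil C\eta^{-2}\log(1/p)\rceil$ and use Lemma A.1(1). ∎

**Proof of Proposition 6.4.** Take $\eta=\delta^2/6$. Each $B_t$ is cut off in one of $2d$ directions. Let $t<t'$ be successive steps of a run in the same direction, and let $E$ be the part of $A_{t+1}$ in the half-space used at step $t'$.

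The boxes $B_{t'}\subset E$ have the same range in the split coordinate. Since $W$ is proportional to a product measure,

$$W(B_{t'})/W(E)\ge W(A_{t'})/W(A_{t+1})\ge1-\eta.$$

Lemma 4.2 and (3) give $q(B_{t'})\le q(E)/(1-\eta)\le0.9\,q(B_t)$. Every piece has $q(B_t)\ge q(A_t)\ge1/(CK)$. So each run has length at most $Cd\log K$, and Lemma C.1 applies. ∎

### C.3 The length of a run

A *window* is an interval of indices. We write $\alpha(I)=\sum_{t\in I}\alpha_t$, and likewise $\nu(I)$.

**Lemma C.2.** *Let $\alpha_t,\nu_t>0$ be finite sequences with $\alpha_t/\nu_t\le\rho$, and put $g_t=\alpha_t^2/\nu_t$. Suppose that, for some $L\ge1$,*

$$\alpha(I)^2\le L^2g_t\,\nu(I)\quad\text{for every window $I$ with first index $t$.}$$

*Define $g(I)=\min_{t\in I}g_t$ and $x(I)=\rho\,\alpha(I)/g(I)$, with $x(\emptyset)=0$. Then every window satisfies*

$$|I|+1\le(1+36Lx(I))^\theta,\qquad\theta=1-\frac1{48L}.$$

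**Proof.** We use induction on $|I|$, the empty case being trivial. Since $\rho\alpha_t\ge g_t$, we have $x(I)\ge|I|$.

Write $I=I'\cup I''$, where the final segment $I''$ starts at the first index with $g_t\le2g(I)$. Using $\nu_s=\alpha_s^2/g_s$, the hypothesis gives

$$\alpha(I'')^2\le2L^2\sum_{s\in I''}\alpha_s^2.$$

Because $\sum_jj^{-4/3}\le4$, there is a $j$ such that the $j$-th largest $\alpha_s$ in $I''$ is at least $\alpha(I'')j^{-2/3}/(3L)$. Delete these $j$ largest terms. They carry at least a fraction $y=j^{1/3}/(3L)$ of $\alpha(I'')$, so $y\le1$.

There remain $j+2$ possibly empty windows $I_i$, counting $I'$. On $I'$ all gains exceed $2g(I)$. Hence $\sum_ix(I_i)\le(1-y/2)x(I)$. Also $j+2\le3x(I)\le9Ly\,x(I)$. By induction and concavity,

$$|I|+1\le\sum_i(|I_i|+1)\le(j+2)^{1-\theta}\big(36L(1-y/4)x(I)\big)^\theta.$$

Finally, $\log(j+2)\le2j^{1/3}$ gives $(1-\theta)\log(j+2)\le y/8\le\theta y/4$. So the right side is at most $(36Lx(I))^\theta$. ∎

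**Proof of the upper bound in Theorem 6.2.** Take $\eta=\delta^2/(12d)$, so that $\zeta=1/(8d)$. Along a run from $A$, set

$$\alpha_t=P_1(B_t\mid A),\qquad\nu_t=W(B_t)/W(A),\qquad g_t=\alpha_t^2/\nu_t.$$

Then $a_t\le2\alpha_t$ and $m_t\ge\nu_t$, so (2) and (3) give $4\delta^2\le\Gamma_t\le8g_t$. Also $\alpha_t/\nu_t\le1/q(A)\le CK$.

Let $I$ be a window starting at $t$. One of the $2d$ directions accounts for at least $\alpha(I)/(2d)$ of its positive mass. The half-spaces used in that direction are nested. Intersect the largest one with $A_t$. The resulting set contains all the pieces of $I$ in that direction and lies within $\bigcup_{s\in I}B_s$. It defines a split of $A_t$ with

$$a\ge\frac{\alpha(I)}{2d},\qquad b\le\sum_{s\in I}b_s\le\frac{\alpha(I)}{4d},\qquad m\le2\nu(I).$$

Its criterion cannot exceed $\Gamma_t\le8g_t$. Therefore $\alpha(I)^2\le256d^2g_t\nu(I)$.

Lemma C.2 with $L=16d$ bounds the run length by $C_dK^{1-1/(768d)}$. Now apply Lemma C.1 and absorb $\log(1/p)\le2\log K$ into the exponent. ∎

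## D Lower Bounds

### D.1 Cascades

We surround the *core* $\{-e_1,0,e_1\}$ by $T$ pieces that the tree must remove one at a time. Piece $t$ has positive mass $\alpha_t$, negative mass $\nu_t$, a color $c_t$, and radius $R_t=T+2-t$. We use two layouts.

- **Diagonal layout in $\mathbb R^d$.** Colors lie in $\{1,\dots,d\}$. The positive mass sits at $R_te_{c_t}$ and the negative mass at $R_t(1,\dots,1)$.
- **Square layout in $\mathbb R^2$.** Colors lie in $\mathbb Z/4\mathbb Z$, and $(v_0,v_1,v_2,v_3)=(e_1,e_2,-e_1,-e_2)$. The positive mass sits at $R_tv_{c_t}$. Half of the negative mass sits at each corner $R_t(v_{c_t}+v_{c_t\pm1})$.

Call a half-space *outer* if it misses the core. In both layouts, some outer half-space contains piece $t$ and meets no later piece. Also, an outer half-space that contains the positive atom of a piece contains that whole piece.

For a window $I=[t,t']$ and a color $j$, let $\alpha^j(I)$ be the positive mass of color $j$ in $I$. In the diagonal layout, put $\nu^j(I)=\nu(I)$. In the square layout, let $\nu^j(I)$ be the negative mass of color $j$ plus half that of colors $j\pm1$. These are the masses cut off in direction $j$ at radius $R_{t'}$ once the pieces before $t$ are gone.

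Put $g_t=\alpha_t^2/\nu_t$ and $\sigma=2^{-26}$. The sequence is a *cascade* if

$$\alpha^j(I)^2\le(1-\sigma)\,g_t\,\nu^j(I)\qquad\text{whenever }I=[t,t'],\ t<t',\ c_{t'}=j.\tag{4}$$

Its *range* is

$$Q=\Big(\sum_t\alpha_t\Big)\frac{\max_t\alpha_t/\nu_t}{\min_tg_t}\ge1.$$

Both (4) and $Q$ are unchanged when $\alpha$ and $\nu$ are rescaled separately.

**Lemma D.1.** *There is an absolute constant $c_0>0$ such that a cascade in $\mathbb R^d$ of length $T$ and range $Q\le c_0K$ implies $D_d(p,u)>T$.*

**Proof.** Let $\eta$ be a sufficiently small absolute constant, and take $c_0=\eta^3/200$.

*Case 1: $1/u\ge K/2$.* Then $Q\le\eta^3/u$. Rescale so that $\sum\alpha_t=\eta$ and $\min g_t=1/\eta$. This gives

$$\nu_t\le\eta^2\alpha_t,\qquad u\alpha_t\le\eta\nu_t,\qquad u\le\eta^3.$$

Put the rest of $P_1$ at the origin, and divide the rest of $P_0$ equally between $\pm e_1$.

Consider the cell holding the core and pieces $t,\dots,T$. Both of its class masses lie in $[1-\eta,1]$. Removing exactly piece $t$ gives $\Gamma=(1+O(\eta))g_t$, where $g_t\ge1/\eta$. Every other split is of one of the following kinds.

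- It separates the core. Then $b\in[1/3,2/3]$ and $\Gamma\le5$.
- Its outer side has $a\le b$. Then $\Gamma=O(\eta)$.
- Its outer side has $a>b$ and contains a positive atom later than $t$. Apply (4) to the window ending at the last such atom. This gives $\Gamma\le(1+O(\eta))(1-\sigma)g_t$.
- Its outer side has $a>b$ and consists of piece $t$ and extra negative mass. For fixed $a$, the convex function $\Gamma$ vanishes only at $b=a$, so it strictly decreases on $[0,a]$. This split is therefore worse than removing piece $t$ alone.

For small $\eta$, the tree thus removes the pieces in order. Up to depth $T$ the core lies in one leaf, and Lemma A.2 gives PR AUC at most $0.05$. The reference tree that isolates $|x_1|<1/2$ has PR AUC at least $1-\eta$.

*Case 2: $u/p\ge K/2$.* Put $f=100p$ and $u'=f/u$, so that $Q\le\eta^3/u'$. Let $(P_0',P_1')$ be the laws built in Case 1 for odds $u'$. Exchange the classes and add a negative atom at $z=(T+2)e_1$:

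$$P_1=P_0',\qquad P_0=fP_1'+(1-f)\delta_z.$$

We first show that the root split removes only $z$. Let $x$ and $y$ be the $P_0'$- and $P_1'$-masses of the side containing $z$, and put $\rho=\eta/u'\ge3$. Then $y\le\rho x$. For an outer side, this follows from $\alpha_t\le\rho\nu_t$. Any other side contains $e_1$ or $-e_1$, so $x\ge1/3$.

The impurity after the split is

$$\phi(ux,1-f+fy)+\phi(u(1-x),f(1-y)).$$

This is concave on the polygon $\{0\le x\le1,\ 0\le y\le\min(1,\rho x)\}$. At $(0,0)$ it is less than $f$. Every other vertex has $x\ge1/\rho$, so its first term is at least $\phi(f/\eta,1-f)\ge f$. Hence $(0,0)$ is the unique minimizer.

After $z$ is removed, the problem is Case 1 with the classes exchanged. The core stays in one leaf for $T$ more levels, and Lemma A.2 gives PR AUC at most $2\eta+0.04/(1-\eta)\le0.05$. The reference tree that isolates $1/2<x_1<3/2$ has PR AUC at least $0.49$. ∎

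### D.2 Cascades in the diagonal layout

**One color.** Take $d=1$, $\alpha_t=1$ and $\nu_t=8^t$. Condition (4) holds because

$$\frac{n^2}{1+8+\dots+8^{n-1}}\le\frac49\qquad(n\ge2).\tag{5}$$

The range is at most $16^T$, so $D_1(p,u)\ge c\log K$.

**Equal pieces.** Take $\alpha_t=\nu_t=1$, cycle through the $d$ colors, and let $T\le\max\{1,d^2/8\}$. A window of length $n\ge2$ has $\lceil n/d\rceil^2\le n/2$, so (4) holds. The range is $T$. This proves the lower bound of Theorem 6.3.

**Nested pieces.** Let $d\ge9$, $n=\lfloor d/3\rfloor$ and $r=2^{(n+2)/(n-2)}$. Then $2<r\le32$ and $(2/r)^n=1/(4r^2)$. Define sequences of *heights* by concatenation:

$$S_0=(0),\qquad S_h=(h)\,S_{h-1}\,(h)\,S_{h-1}\,(h).$$

Give the three displayed entries of $S_h$ the colors $(h\bmod n,i)$ for $i=1,2,3$, and give the entry of $S_0$ the color $(0,1)$. This uses at most $d$ colors. In $S_H$, give an entry of height $h$ the masses $\alpha=r^h$ and $\nu=r^{2h}$, so that $g_t=1$.

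Consider a window with at least two entries and largest height $M$. It lies within one copy of $S_M$, which has at most $2^i$ entries of height $M-i$ of any given color. Heights of the same color differ by multiples of $n$, and neighboring heights differ by one. Therefore

$$\alpha^j(I)\le\frac{r^M}{1-1/(4r^2)},\qquad\nu^j(I)\ge r^{2M}(1+r^{-2}).$$

Since $(1-1/(4r^2))^2(1+r^{-2})\ge1+3/(8r^2)$, condition (4) holds. The length is at least $2^H$, and the range is at most $3r^H/(1-2/r)$. Lemma D.1 gives

$$D_d(p,u)\ge c_dK^{(n-2)/(n+2)}\ge c_dK^{1-12/(d+4)}.$$

### D.3 A cascade in the plane

Let $\mathcal F_0$ and $\mathcal F_1$ be single vertices of heights $0$ and $1$. For $h\ge2$, let $\mathcal F_h$ have a root of height $h$, first subtree $\mathcal F_{h-2}$ and second subtree $\mathcal F_{h-1}$. List the vertices of $\mathcal F_H$ in preorder. Color each by its distance from the root modulo $4$, and give a vertex of height $h$

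$$\alpha=32^h,\qquad\nu=2048^h,\qquad g=2^{-h}.$$

The children of a vertex carry less than $1/31$ of its $\alpha$. Hence all its strict descendants carry less than $1/30$.

We verify (4) for the square layout. Fix $I=[t,t']$ with $t<t'$ and $c_{t'}=j$.

Call a vertex of $I$ a *head* if its parent is not in $I$. Each head other than $t$ is a second child, and the earlier heads lie in the subtree of its elder sibling. So the heights of the heads strictly increase.

Define the *tops* to be the heads of color other than $j+2$, together with the children in $I$ of the heads of color $j+2$. Tops have color $j$ or $j\pm1$, and those of color $j$ are heads. Every vertex of color $j$ in $I$ is a top or descends from one. There are at most three tops of each height.

Let $M$ be the largest height of a top. A head of color $j+2$ is not last in $I$, so either it is a leaf or its first child is a top. Hence every head has height at most $M+2$.

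The tops of height below $M$, with their descendants, have total $\alpha$ at most $32^M/10$. So do the strict descendants of the tops of height $M$. We distinguish three cases.

*No top of height $M$ has color $j$.* Then $\alpha^j(I)\le32^M/5$ and $\nu^j(I)\ge2048^M/2$. Hence

$$\alpha^j(I)^2/\nu^j(I)\le\tfrac2{25}2^{-M}\le\tfrac8{25}g_t.$$

*A top other than $t$ has height $M$ and color $j$.* Then $\alpha^j(I)\le1.2\cdot32^M$ and $\nu^j(I)\ge2048^M$. Since $t$ has height at most $M-1$, the ratio is at most $0.72\,g_t$.

*The vertex $t$ has height $M$ and color $j$.* Any later head would have height above $M$, and hence color $j+2$. Its elder sibling would be at least two generations above $t$, so the head would have height at least $M+3$. This is impossible, so $I$ lies in the subtree of $t$.

Let $w=\sum_s\nu_s/(2\nu_t)$, summed over the children $s$ of $t$ in $I$. Then $2^{-23}\le w\le1$ and $\nu^j(I)\ge(1+w)\nu_t$. The vertices of color $j$ below a child $s$ are $3,7,\dots$ generations below it, so their total $\alpha$ is at most $\alpha_s/29000$. Also $\alpha_s/\alpha_t\le4096\,\nu_s/\nu_t$. Therefore $\alpha^j(I)\le(1+0.3w)\alpha_t$, and

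$$\frac{\alpha^j(I)^2}{\nu^j(I)}\le\frac{(1+0.3w)^2}{1+w}\,g_t\le\Big(1-\frac w8\Big)g_t\le(1-\sigma)g_t.$$

This proves (4). The range is at most $2\cdot64^H$, and the length is at least $((1+\sqrt5)/2)^{H-1}$. Since $((1+\sqrt5)/2)^9>64$, Lemma D.1 gives $D_2(p,u)\ge cK^{1/9}$. Adding constant features extends this to all $d\ge2$ and completes the proof of Theorem 6.2. ∎

### D.4 Proof of Theorem 6.1

Use the planar cascade in Case 1 of Lemma D.1 with $u=p/(1-p)$, and in Case 2 with $u=1$. The two failures were shown there. For the successes, note that $\phi$ is $1$-Lipschitz in each argument. Ignoring the cascade therefore changes any gain by at most twice the weighted mass of the cascade.

Take the first distribution with balanced weights. The cascade has weighted mass $O(\eta)$, and the core atoms have masses close to $1/2$, $1$ and $1/2$. In a cell holding the origin and another core atom, separating the core gains at least $1/6-O(\eta)$, while other splits gain $O(\eta)$. After two splits the origin lies in a cell within $\{|x_1|<1\}$. This cell has no negatives, so the PR AUC is at least $1-\eta$.

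Take the second distribution without weights. The cascade has weighted mass $O(\eta p)$. The collinear atoms $-e_1,0,e_1,z$ have alternating classes and masses close to $p/2$, $100p$, $p/2$ and $1$. In a cell holding at least two of them, some split between them gains at least $p/500$ when the cascade is ignored. Indeed, one can remove a positive atom at an end, or remove $z$ if the atoms are $0,e_1,z$. For small $\eta$, all four atoms are thus in different leaves by depth three. The leaves holding $\pm e_1$ have $P_1$-mass at least $1-\eta$ and $P_0$-mass at most $100\eta p$. The PR AUC is $1-O(\eta)$. ∎

### D.5 The remaining univariate lower bound

It remains to show $D_1(p,u)\ge c\ell^2/\log\ell$. We may assume $\ell$ is large, since otherwise the bound $c\log K$ suffices. Set

$$s=\ell^{-3},\quad\tau=s^2,\quad J=\lfloor\ell/10\rfloor,\quad n=\lfloor\ell/(20\log\ell)\rfloor,\quad\omega=s^2\tau^{n+2}.$$

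For large $\ell$, we have $8^{-J}\omega\ge u$ and $\tau^{n+1}\ge\sqrt u$. We specify $P_1$ and $W$, and put $P_0=W-uP_1$.

- The *walls* $Z_0,\dots,Z_{n+1}$ are negative atoms with $W(Z_i)=\tau^i$ for $i\ge1$. The mass $W(Z_0)\in[1/2,1]$ is chosen to make $P_0$ a probability measure.
- Each *flank* $E_0,\dots,E_{n-1}$ has $J$ atoms of $P_1$-mass $s$. From the outside inward, their $W$-masses are $8^{j-J}\omega$ for $j=1,\dots,J$.
- The *peak* is a purely positive central atom of $P_1$-mass $1-nJs\ge1-1/\ell$.

From the outside inward, place $Z_0,E_0,Z_2,E_2,\dots$ on the left and $Z_1,E_1,Z_3,E_3,\dots$ on the right. Since $\Phi_u=uP_1-u^2P_1^2/W$, the tree maximizes the sum of $P_1^2/W$ over the two children. Call this sum the *score*.

Suppose the cell of the peak has outermost atoms $Z_i$ and $Z_{i+1}$, with $i<n$, and has positive mass $\pi$. Removing only $Z_i$ leaves weighted mass at most $\tau^{i+1}(1+2\tau)$. It therefore scores at least $\tau^{-i-1}(\pi^2-2\tau)$. Any other split puts positive mass $y\ge s$ on the side of $Z_i$, and scores at most

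$$\tau^{-i-1}\big(2\tau y^2+(\pi-y)^2\big)\le\tau^{-i-1}(\pi^2-s+2\tau).$$

Since $s>4\tau$, the tree removes only $Z_i$.

The flank $E_i$ is now exposed. Its outermost remaining atom alone contributes some $g\ge s^2/\omega=\tau^{-n-2}$ to the score. By (5), a longer initial segment of the flank contributes at most $4g/9$. Any side containing a wall contributes at most $\tau^{-n-1}\le\tau g$. So the tree removes the $J$ atoms one at a time, after which the outermost atoms are $Z_{i+1}$ and $Z_{i+2}$.

Up to depth $nJ$, the peak therefore shares a leaf with negative mass at least $\tau^{n+1}\ge\sqrt p$. By Lemma A.2, the PR AUC is at most $2/\ell+4\sqrt p$. Two splits around the peak achieve at least $1-1/\ell$. Hence $D_1(p,u)>nJ\ge c\ell^2/\log\ell$.

Finally, in each univariate construction, replace every atom by an interval whose length is its probability under the law of $X$, keeping its class proportions constant. Then $X$ is uniform on $[0,1]$. A split inside an interval has $(a,b)$ equal to a convex combination of the values at its two endpoints. Each split identified above was the unique maximizer, so by convexity of $\Gamma$ it remains so. This completes the proof of Theorem 5.1. ∎
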